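\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{{\rm T}}
\newcommand{\iu}{{\rm i}}
\newcommand{\tr}{\operatorname{trace}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Exact characterizations of defectivity measures]{Exact characterizations of complex and real-structured defectivity measures in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A60, 65F15, 65F35}
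\keywords{Eigenvalue condition number, distance to defectivity, Wilkinson problem, Malyshev formula, real pseudospectrum, structured pseudospectrum.}

\begin{abstract}
Let $A$ be an $n\times n$ matrix with simple eigenvalues. We ask how ill-conditioned its eigenvalues can become under perturbations of spectral norm $\eps$, and at which $\eps$ it can become defective. For complex perturbations we prove an exact formula: the largest condition number attainable at a point of the $\eps$-pseudospectrum is given by a concave maximization in two real variables. An equivalent formula gives the distance to an ill-conditioned eigenvalue and an optimal perturbation. For real perturbations we show that the analogues of the Alam--Bora theorem and of Malyshev's formula fail by an unbounded factor, already for $n=4$. We then give a correct characterization: the real distance to defectivity is the least critical value of the singular values of $X\mapsto AX-XM$, where $M$ is a real $2\times2$ shift. It is attained by a defective matrix that differs from $A$ in rank at most two. Finally, for complex perturbations with any sparsity pattern, measured in the Frobenius norm, pseudospectral coalescence determines the distance to a multiple eigenvalue within a factor $24\sqrt n$, and this order is sharp. No genericity assumptions are made.
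\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

Fix $n\ge2$, a field $\K\in\{\R,\C\}$ and a matrix $A\in\K^{n\times n}$ whose eigenvalues are simple. Wilkinson's problem asks for
\begin{equation}
\label{eq:w}
w_\K(A)=\inf\{\|A-B\|\colon B\in\K^{n\times n}\ \text{defective}\}\;,
\end{equation}
where $\|\cdot\|$ is the spectral norm. This is also the distance to the closed set $\mc D_\K$ of matrices over $\K$ with a multiple eigenvalue. For $z$ in the spectrum $\Lambda(B)$, let $s(B,z)$ be the minimum of $|y^Hx|$ over unit right and left eigenvectors $x,y$ for $z$. It is the reciprocal of the condition number if $z$ is simple, and zero if $z$ is multiple. The approach to defectivity is described by
\begin{align}
r(\eps)&=\min\{s(A+E,z)\colon \|E\|\le\eps,\ z\in\Lambda(A+E)\}\;,\label{eq:r}\\
w^\delta(A)&=\min\{\eps\ge0\colon r(\eps)\le\delta\}\;,\qquad 0\le\delta\le1\;,\label{eq:wd}
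\end{align}
where $E$ is complex. Thus $1/r(\eps)$ is the worst eigenvalue condition number compatible with an uncertainty $\eps$ in $A$. The \emph{$\delta$-distance to defectivity} $w^\delta(A)$ is the distance to a condition number of at least $1/\delta$, and $w^0(A)=w_\C(A)$.

The endpoint $\delta=0$ of the complex problem is well understood. Let $c_\K(A)$ be the level at which two components of the pseudospectrum
\[
\Lambda^\K_\eps(A)=\bigcup\{\Lambda(A+E)\colon E\in\K^{n\times n},\ \|E\|\le\eps\}
\]
first meet. The bound $c_\C\le w_\C$ goes back to Demmel \cite{Dem83} and Wilkinson, and Alam and Bora \cite{AB05} proved that equality holds. Lippert and Edelman \cite{LE99} related $w_\C$ to the critical points of the singular values of $A-zI$. Alam, Bora, Byers and Overton \cite{ABBO11} identified it with the lowest generalized saddle value of the smallest one. They also showed that $w_\C$ is the same in the Frobenius norm and is attained by a defective matrix. Malyshev \cite{M99} gave a one-parameter singular value formula for the distance to a multiple eigenvalue at a prescribed point. See \cite{NP26} for a recent survey.

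Much less is known when $\delta>0$ or when the perturbations are structured. Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMN14}, whose paper is our starting point, studied the Frobenius versions of \eqref{eq:r} and \eqref{eq:wd} for complex, real and sparse perturbations. They minimize $|y^Hx|$ by a gradient flow, which gives upper bounds without a certificate of optimality. The later optimization methods for structured multiple eigenvalues \cite{NNP25,LSS26} are also local. The elimination approach of \cite{UKG23} treats real perturbations of rank one, and does not cover the real distance to a nonreal double eigenvalue. The coalescence of structured pseudospectra is used in \cite{BGMN14,NR16} as a guide to the structured distance, for which it is a lower bound; see \cite{Gra09}. We know of no earlier result on the quality of this bound for real or sparse perturbations.

Our first aim is an exact formula for \eqref{eq:r} and \eqref{eq:wd}. Write $\mu_1\le\mu_2\le\dots$ for the eigenvalues of a Hermitian matrix, $\sigma_1\ge\sigma_2\ge\dots$ for singular values, and $R=A-zI$. We prove that
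\begin{equation}
\label{eq:main1}
w^\delta(A)^2=\min_{z\in\C}\ \max_{a,b\ge0}\ \mu_2\begin{pmatrix}R^HR-\delta a^2I&abI\\ abI&RR^H-\delta b^2I\end{pmatrix},
\end{equation}
and that, for $\eps<w_\C(A)$,
\begin{equation}
\label{eq:main2}
r(\eps)^2=\min_{z\in\Lambda^\C_\eps(A)}\ \sup_{\alpha,t}\ \mu_1\Big(t\,(RR^H-\eps^2I)+\alpha\big((\alpha+\eps^2)I-R^HR\big)^{-1}\Big)\;.
\end{equation}
Here $t>0$, $0<\alpha<\sigma_{n-1}(R)^2-\eps^2$, and the function to be maximized is concave. Both identities hold pointwise in $z$. The inner maximum in \eqref{eq:main1} is $\sigma_n(R)^2$ for $\delta=1$, and the square of Malyshev's distance for $\delta=0$. The only nonconvex part left is a search in the plane, which can be done with certified error.

Our second aim is to characterize $w_\R(A)$. We exhibit real $4\times4$ matrices for which $w_\R/c_\R$ is arbitrarily large, so the Alam--Bora theorem fails over $\R$. The same matrices defeat the natural real version of Malyshev's formula. We then show that the description by critical points does survive, provided the complex shift $z$ is replaced by a real $2\times2$ matrix.

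Two limitations should be stated. We use the spectral norm where \cite{BGMN14} uses the Frobenius norm; our results determine the Frobenius versions of $w^\delta$ and $w_\R$ within a factor $\sqrt2$. Over $\R$, we characterize the distance to defectivity but not the $\delta$-distance for $\delta>0$.

Formula \eqref{eq:main1} is proved in Section \ref{sec:2} and formula \eqref{eq:main2} in Section \ref{sec:3}. Section \ref{sec:4} contains the real counterexample and a sufficient condition for $w_\R=c_\R$. Section \ref{sec:5} characterizes $w_\R$. In Section \ref{sec:6} we derive two-sided bounds for $w^\delta$ from finitely many evaluations. Section \ref{sec:7} treats complex symmetric matrices and sparsity patterns.

\section{The complex case}
\label{sec:2}

In this section and the next, $A$ is any complex matrix of order $n\ge2$. Fix $z\in\C$ and put
\[
R=A-zI\;,\qquad P=R^HR\;,\qquad Q=RR^H\;,\qquad \sigma_j=\sigma_j(R)\;.
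\]
Both $P$ and $Q$ have the eigenvalues $\sigma_j^2$. We study
\[
d_\delta(z)=\min\{\|E\|\colon z\in\Lambda(A+E),\ s(A+E,z)\le\delta\}\;,
\]
so that $w^\delta(A)=\min_zd_\delta(z)$. The perturbation is eliminated by a backward error formula of Kahan, Parlett and Jiang \cite{KPJ82}, an instance of the dilation theorem in \cite{DKW82}. We include the proof because we need the explicit minimizer.

\begin{lemma}
\label{lem:kpj}
Let $x,y$ be unit vectors. The least norm of a matrix $E$ with $(A+E)x=zx$ and $y^H(A+E)=zy^H$ is $\max(\|Rx\|,\|R^Hy\|)$. It is attained by
\begin{equation}
\label{eq:E}
E=-\begin{pmatrix}y&p/\rho\end{pmatrix}\begin{pmatrix}m&\rho\\ \rho&-\bar m\end{pmatrix}\begin{pmatrix}x&q/\rho\end{pmatrix}^H,
\end{equation}
where $m=y^HRx$, $p=Rx-my$, $q=R^Hy-\bar mx$ and $\rho=\max(\|p\|,\|q\|)$. If $\rho=0$ the quotients are read as zero.
\end{lemma}

\begin{proof}
The constraints are $Ex=-Rx$ and $E^Hy=-R^Hy$, which give the lower bound. Since $p\perp y$ and $q\perp x$, the matrix \eqref{eq:E} satisfies them, and its outer factors have norm one. The middle factor is a unitary matrix times $(|m|^2+\rho^2)^{1/2}=\max(\|Rx\|,\|R^Hy\|)$.
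\end{proof}

Consequently,
\begin{equation}
\label{eq:primal}
d_\delta(z)^2=\min\big\{\max(x^HPx,\,y^HQy)\colon \|x\|=\|y\|=1,\ |y^Hx|\le\delta\big\}\;.
\end{equation}
This nonconvex problem has an exact dual. As in \cite{M99,Q95}, we optimize a second eigenvalue and read off the solution from an eigenvector. That no duality gap occurs was suggested by Doyle's theorem on structured singular values with three blocks \cite{Doy82}, although we do not use that theorem.

\begin{theorem}
\label{thm:main}
For all $z\in\C$ and $\delta\in[0,1]$,
\begin{equation}
\label{eq:dual}
d_\delta(z)^2=\max_{a,b\ge0}\ \mu_2\begin{pmatrix}P-\delta a^2I&abI\\ abI&Q-\delta b^2I\end{pmatrix}.
\end{equation}
In particular, \eqref{eq:main1} holds.
\end{theorem}

\begin{proof}
Let $\varphi_\delta$ be the supremum of the eigenvalue in \eqref{eq:dual}. Taking $a=b=0$ shows that $\varphi_\delta\ge\sigma_n^2$.

\emph{Step 1: $\varphi_\delta\le d_\delta(z)^2$.} Let $x,y$ be feasible in \eqref{eq:primal}. The compression of the block matrix to the plane spanned by $(x,0)$ and $(0,y)$ is
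\[
\begin{pmatrix}x^HPx&0\\0&y^HQy\end{pmatrix}-\begin{pmatrix}\delta a^2&-ab\,x^Hy\\-ab\,y^Hx&\delta b^2\end{pmatrix}.
\]
The second matrix is positive semidefinite because $|y^Hx|\le\delta$. By the Courant--Fischer theorem, $\mu_2\le\max(x^HPx,y^HQy)$.

\emph{Step 2: a convex parameter set.} Assume $\delta>0$ until Step 5. For $\xi=(\alpha,\beta,\gamma)\in\R^3$ define
\[
H(\xi)=\begin{pmatrix}P-\alpha I&\gamma I\\ \gamma I&Q-\beta I\end{pmatrix},\qquad
\mc C=\{\xi\colon\alpha,\beta\ge0,\ \delta^2\gamma^2\le\alpha\beta\}\;.
\]
The set $\mc C$ is a closed convex cone. The function $\mu_2(H(\xi))$ is even in $\gamma$ and nonincreasing in $\alpha$ and $\beta$, so its supremum over $\mc C$ is $\varphi_\delta$. By interlacing, $\mu_2(H(\xi))\le\sigma_1^2-\max(\alpha,\beta)$. Since $|\gamma|\le\max(\alpha,\beta)/\delta$ on $\mc C$, the supremum is attained. It remains to find a feasible pair in \eqref{eq:primal} with value $\varphi_\delta$.

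\emph{Step 3: the case $\varphi_\delta=\sigma_n^2$.} Take unit eigenvectors $x$ of $P$ and $y$ of $Q$ for $\sigma_n^2$. If this eigenvalue of $P$ is multiple, we can choose $x\perp y$. Otherwise $\sigma_n^2$ is an eigenvalue of $H(0)$ of multiplicity exactly two, and first-order perturbation theory gives
\[
\mu_2\big(H(t\delta,t\delta,t)\big)=\sigma_n^2+t\,(|y^Hx|-\delta)+o(t)\;,\qquad t\downarrow0\;.
\]
The left-hand side is at most $\sigma_n^2$, so $|y^Hx|\le\delta$.

\emph{Step 4: the case $\varphi_\delta>\sigma_n^2$.} Let $\xi=(\alpha,\beta,\gamma)$ be a maximizer. Then $\gamma\ne0$, since otherwise $\mu_2(H(\xi))\le\mu_2(H(0))=\sigma_n^2$. Hence $\alpha,\beta>0$. Moreover,
\[
\mu_1(H(\xi))\le\sigma_n^2-\alpha<\varphi_\delta\;.
\]
Let $\mc N$ be the eigenspace of $H(\xi)$ for $\varphi_\delta$, and let
\[
\mc G=\big\{(-\|x\|^2,\,-\|y\|^2,\,2\Re y^Hx)\colon (x,y)\in\mc N,\ \|x\|^2+\|y\|^2=1\big\}\;.
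\]
This set is an affine image of the joint numerical range of two Hermitian forms on $\mc N$. It is therefore compact and convex, by the Toeplitz--Hausdorff theorem. Since $\mu_1<\mu_2$, for every direction $\xi'$ we have
\[
\mu_2(H(\xi+t\xi'))=\varphi_\delta+t\min_{g\in\mc G}\langle\xi',g\rangle+o(t)\;,\qquad t\downarrow0\;.
\]
If $\xi'$ lies in the convex cone $\mc T=\mc C+\R\xi$, then $\xi+t\xi'\in\mc C$ for small $t>0$, so the minimum is nonpositive. By continuity this also holds on the closure of $\mc T$. The separation theorem then shows that $\mc G$ meets the polar cone of $\mc T$. Thus some $(x,y)\in\mc N$ gives a point $g\in\mc G$ with
\[
\langle\xi',g\rangle\le0\quad\text{for all }\xi'\in\mc C\;,\qquad \langle\xi,g\rangle=0\;.
\]
Choosing $\xi'=(\delta\tau,\delta/\tau,\pm1)$ and optimizing over $\tau>0$ yields
\begin{equation}
\label{eq:re}
|\Re y^Hx|\le\delta\,\|x\|\,\|y\|\;.
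\end{equation}
The equation $\langle\xi,g\rangle=0$ now gives
\[
\alpha\|x\|^2+\beta\|y\|^2=2\gamma\Re y^Hx\le2\sqrt{\alpha\beta}\,\|x\|\,\|y\|\;.
\]
Hence $\alpha\|x\|^2=\beta\|y\|^2=\gamma\Re y^Hx$, and both $x$ and $y$ are nonzero. Multiplying the first block row of the eigenvalue equation by $x^H$, we get
\[
x^HPx-\alpha\|x\|^2+\gamma\,x^Hy=\varphi_\delta\|x\|^2\;.
\]
Therefore $x^Hy$ is real and $x^HPx=\varphi_\delta\|x\|^2$. The second block row gives $y^HQy=\varphi_\delta\|y\|^2$. By \eqref{eq:re}, the normalized vectors are feasible in \eqref{eq:primal}.

\emph{Step 5: $\delta=0$.} By compactness in \eqref{eq:primal}, $d_\delta(z)\to d_0(z)$ as $\delta\downarrow0$. Since $d_\delta(z)^2=\varphi_\delta\le\varphi_0\le d_0(z)^2$, we obtain $\varphi_0=d_0(z)^2$. The supremum is attained, because the eigenvalue depends only on $ab$ and is at most $\sigma_1^2-ab$, as the subspace $\{(x,-x)\}$ shows.
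\end{proof}

\begin{remark}
Let $\delta>0$. Step 4 uses only local maximality. Hence every local maximizer in \eqref{eq:dual} with value above $\sigma_n^2$ is global. If $\mu_2$ is simple there, an optimal perturbation is obtained by normalizing the two halves of its eigenvector and inserting them in \eqref{eq:E}. In that case the perturbation is real whenever $A$ and $z$ are real.
\end{remark}

\section{The worst-case condition number}
\label{sec:3}

For $z\in\Lambda_\eps^\C(A)$, that is, for $\sigma_n\le\eps$, define
\[
r(\eps,z)=\min\{s(A+E,z)\colon\|E\|\le\eps,\ z\in\Lambda(A+E)\}\;.
\]
Then $r(\eps)=\min_zr(\eps,z)$, and $r(\eps,z)\le\delta$ if and only if $d_\delta(z)\le\eps$. If $\sigma_{n-1}\le\eps$ then $r(\eps,z)=0$. To see this, let $y$ be the last left singular vector of $R$ and choose $x\perp y$ in the span of the last two right singular vectors. The next theorem covers all remaining cases.

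\begin{theorem}
\label{thm:concave}
Assume $\sigma_n\le\eps<\sigma_{n-1}$ and put $\bar\alpha=\sigma_{n-1}^2-\eps^2$. The function
\[
\Phi(\alpha,t)=\mu_1\Big(t\,(Q-\eps^2I)+\alpha\big((\alpha+\eps^2)I-P\big)^{-1}\Big)
\]
is concave on $(0,\bar\alpha)\times(0,\infty)$, and its supremum there is $r(\eps,z)^2$. In particular, \eqref{eq:main2} holds for $\eps<w_\C(A)$.
\end{theorem}

\begin{proof}
Let $F=P-\eps^2I$ and $G=Q-\eps^2I$. One eigenvalue $f$ of $F$ satisfies $f\le0$, and the others satisfy $f\ge\bar\alpha$. In both cases the second derivative $2f/(\alpha-f)^3$ of $\alpha/(\alpha-f)$ is nonpositive on $(0,\bar\alpha)$. Thus $v^H(tG+\alpha(\alpha I-F)^{-1})v$ is concave in $(\alpha,t)$ for each $v$. Its minimum $\Phi$ over unit vectors is concave too. As $(\alpha,t)\to0$, the matrix tends to the orthogonal projector onto $\ker F\ne\C^n$. Hence $\sup\Phi\ge0$.

Let $\delta\in(0,1]$. By Theorem \ref{thm:main}, $r(\eps,z)>\delta$ if and only if
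\begin{equation}
\label{eq:pos}
\mu_2\begin{pmatrix}F-\delta a^2I&abI\\ abI&G-\delta b^2I\end{pmatrix}>0
\end{equation}
for some $a,b\ge0$. This requires $ab>0$, because $\sigma_n\le\eps$. By interlacing it also requires $\delta a^2<\bar\alpha$. So we may use the variables $\alpha=\delta a^2\in(0,\bar\alpha)$ and $t=\delta/b^2>0$. The block $F-\alpha I$ is nonsingular and has exactly one negative eigenvalue. By the inertia formula for Schur complements, \eqref{eq:pos} is equivalent to
\[
G-\delta b^2I+a^2b^2(\alpha I-F)^{-1}\succ0\;.
\]
After multiplication by $t$, this reads $\Phi(\alpha,t)>\delta^2$. We have shown that $r(\eps,z)>\delta$ if and only if $\sup\Phi>\delta^2$, for all $\delta\in(0,1]$. Since $0\le r(\eps,z)\le1$ and $\sup\Phi\ge0$, it follows that $\sup\Phi=r(\eps,z)^2$.

If $\eps<w_\C(A)$, then $r(\eps,z)>0$ on $\Lambda_\eps^\C(A)$. Hence $\eps<\sigma_{n-1}$ at all its points, and \eqref{eq:main2} follows.
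\end{proof}

\section{The real structured case}
\label{sec:4}

In this section and the next, $A$ is real with simple eigenvalues. For a $k\times k$ matrix $M$, let
\[
T(M)=I_k\otimes A-M^\tp\otimes I_n
\]
be the matrix of the map $X\mapsto AX-XM$. Malyshev's formula \cite{M99} states that $d_0(z)$ is the supremum of $\sigma_{2n-1}(T(M))$ over all $M\in\C^{2\times2}$ with the double eigenvalue $z$. Similarly, for nonreal $z=\alpha+\iu\beta$, the formula of Qiu et al.\ \cite{Q95,BRQ98} states that
\begin{equation}
\label{eq:qiu}
\min\{\|E\|\colon E\in\R^{n\times n},\ z\in\Lambda(A+E)\}=\sup_{0<\gamma\le1}\sigma_{2n-1}(T(M_\gamma))\;,
\end{equation}
where $M_\gamma=\left(\begin{smallmatrix}\alpha&\beta\gamma\\-\beta/\gamma&\alpha\end{smallmatrix}\right)$. The natural candidate for the real distance to a multiple eigenvalue at a nonreal point $z$ combines the two:
\[
\ell(z)=\sup\{\sigma_{4n-3}(T(M))\colon M\in\C^{4\times4}\ \text{has eigenvalues}\ z,z,\bar z,\bar z\}\;.
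\]
It is a lower bound of the type studied in \cite{Lip10}. Indeed, if $z$ and $\bar z$ are multiple eigenvalues of a real or complex matrix $B$, then the solutions of $BX=XM$ form a space of dimension at least four, so that
\begin{equation}
\label{eq:ell}
\ell(z)\le\|A-B\|\;.
\end{equation}
Neither $c_\R$ nor $\inf_z\ell(z)$ is within a constant factor of $w_\R$ in general.

\begin{theorem}
\label{thm:counter}
For $0<\eta\le1/4$ let
\[
A=\begin{pmatrix}0&I_2\\-\eta I_2&\eta J\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad z_\eta=\iu\sqrt{\eta+\eta^2/2}\;.
\]
Then $A$ has simple eigenvalues, and
\[
w_\R(A)>\eta/4\;,\qquad c_\R(A)\le2\eta^{3/2}\;,\qquad \ell(z_\eta)\le2\eta^{3/2}\;.
\]
\end{theorem}

\begin{proof}
The matrix $L(C,K)=\left(\begin{smallmatrix}0&I\\-K&C\end{smallmatrix}\right)$ has characteristic polynomial $\det(\lambda^2I-\lambda C+K)$, and $A=L(\eta J,\eta I)$.

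\emph{The upper bounds.} For $k>0$, the eigenvalues of $L(\eta J,kI)$ are
\[
\iu\big(\sqrt{k+\eta^2/4}\pm\eta/2\big)
\]
and their conjugates. They are distinct. Let $\nu=\sqrt{\eta+\eta^2/4}$. As $k$ moves from $\eta$ to $\nu^2\mp\nu\eta$, the eigenvalue $\iu(\nu\pm\eta/2)$ of $A$ moves to $\iu\nu$. Along both paths $|k-\eta|\le\nu\eta+\eta^2/4\le2\eta^{3/2}$. This proves the bound on $c_\R$.

Next take $K=\eta I+\iu\kappa\operatorname{diag}(1,-1)$ with $\kappa=(\eta^3+\eta^4/4)^{1/2}\le2\eta^{3/2}$. The characteristic polynomial of $L(\eta J,K)$ is
\[
(\lambda^2+\eta)^2+\kappa^2+\eta^2\lambda^2=(\lambda^2+\eta+\eta^2/2)^2\;.
\]
The bound on $\ell(z_\eta)$ follows from \eqref{eq:ell}.

\emph{The lower bound.} Let $B=A+E$ with $E$ real and $\|E\|\le\eps=\eta/4$. Partition $B$ and $E$ into $2\times2$ blocks, and put $W=I+E_{12}$ and $D=WB_{22}W^{-1}$. The similarity given by $\left(\begin{smallmatrix}I&0\\E_{11}&W\end{smallmatrix}\right)$ takes $B$ to $L(C,K)$ with
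\[
C=E_{11}+D\;,\qquad K=\eta I+\eta E_{12}-WE_{21}+DE_{11}\;.
\]
We have $D=B_{22}+(E_{12}B_{22}-B_{22}E_{12})W^{-1}$, where $\|B_{22}\|\le5/16$ and $\|W^{-1}\|\le16/15$. Hence $\|D-\eta J\|\le5\eps/3$ and $\|D\|\le17/48$. It follows that
\begin{equation}
\label{eq:CK}
\|C-\eta J\|\le8\eps/3<\eta\;,\qquad \|K-\eta I\|\le5\eps/3<\eta/2\;.
\end{equation}
For real $\lambda$ and a real unit vector $v$, these bounds give
\[
v^\tp(\lambda^2I-\lambda C+K)v\ge\lambda^2-\eta|\lambda|+\eta/2>0\;.
\]
So $B$ has no real eigenvalue, and the monic quadratic $p(\lambda)=\frac12\tr(\lambda^2I-\lambda C+K)$ is positive on $\R$.

Let $C_0$ and $K_0$ be the traceless parts of $C$ and $K$. The characteristic polynomial of $B$ is $p^2+h$, where $h(\lambda)=\det(K_0-\lambda C_0)$. By \eqref{eq:CK} and the Bauer--Fike theorem, the eigenvalues of $C$ are not real. Thus $\det C_0>0$, and $C_0$ is not symmetric. There is therefore a real $\lambda_0$ for which $K_0-\lambda_0C_0$ is symmetric. As this matrix is also traceless, $h(\lambda_0)\le0$.

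Suppose that $B$ has a multiple eigenvalue. It is not real, so $p^2+h=q^2$ for a real monic quadratic $q$. Comparing leading terms in $h=(q-p)(q+p)$ shows that $q-p$ is the constant $\theta=\frac12\det C_0>0$. Then $h=\theta(2p+\theta)$ is positive on $\R$, a contradiction.
\end{proof}

The matrix $A$ describes a Foucault pendulum. A small change of stiffness moves both frequencies by more than their difference, so their pseudospectral components meet. The precession that separates the frequencies is much harder to remove by a real perturbation.

This failure can be detected. On a ball of real perturbations of radius $\eps<w_\R(A)$, the eigenvalues of $A+E$ form $n$ continuous branches $\lambda_j(E)$. The set $\Lambda_\eps^\R(A)$ is the union of their ranges, which are compact and connected. We always have $c_\R\le w_\R$. If the inequality is strict, then by compactness two of these ranges meet at $\eps=c_\R$. The following connectedness argument may be compared with the treatment of the complex case in \cite{BLO07}.

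\begin{proposition}
\label{prop:crit}
Suppose that $c=c_\R(A)<w_\R(A)$, and let $z$ lie in the ranges of two branches on the ball of radius $c$. Then $z$ is not real, $A$ has at least two pairs of nonreal eigenvalues, and every maximizer $\gamma$ in \eqref{eq:qiu} satisfies
\[
\sigma_{2n-2}(T(M_\gamma))=\sigma_{2n-1}(T(M_\gamma))=c\;.
\]
\end{proposition}

\begin{proof}
Write $z=\lambda_1(E_1)=\lambda_2(E_2)$ with $\|E_1\|,\|E_2\|\le c$. If two matrices in the ball share an eigenpair $(z,x)$, so does the segment between them. Hence the eigenvector $x$ determines the branch to which $z$ belongs.

Suppose $z$ is real. The set of real unit vectors with $\|(A-zI)x\|\le c$ is connected up to sign, since each can be rotated within the set to a last right singular vector. On this set, $E(x)=-(A-zI)xx^\tp$ is a continuous admissible perturbation with eigenpair $(z,x)$. So the branch does not depend on $x$, a contradiction. Thus $z$ is not real. A branch cannot reach or leave the real axis, so $\lambda_1(0)$ and $\lambda_2(0)$ lie in the same open half-plane.

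Next, the minimum in \eqref{eq:qiu} equals $c$. Otherwise $z=\lambda_j(E_0)$ with $\|E_0\|<c$ and, say, $j\ne2$. Let $\Pi$ be the spectral projector of $A+E_0$ for $z$. Adding $2\Re(\tau\Pi)$ moves this eigenvalue to $z+\tau$, for any small $\tau\in\C$. So for $t<1$ close to $1$, the point $\lambda_2(tE_2)$ lies in two ranges at a level below $c$, which is impossible.

Let $\gamma$ be a maximizer and $T=T(M_\gamma)$, so that $\sigma_{2n-1}(T)=c$. The spaces
\[
\mc X_i=\{X\in\R^{n\times2}\colon(A+E_i)X=XM_\gamma\}\;,\qquad i=1,2\;,
\]
have dimension two, and $\|TX\|_F\le c\|X\|_F$ on each. They intersect trivially, since a common nonzero element would give a common eigenvector for $z$. Assume $\sigma_{2n-2}(T)>c$. If $\sigma_{2n}(T)=c$, both spaces equal the right singular subspace for $c$. If $\sigma_{2n}(T)<c$, each contains a nonzero element orthogonal to the last right singular vector, and this element must be a multiple of the next to last one. Both cases contradict $\mc X_1\cap\mc X_2=\{0\}$.
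\end{proof}

In particular $w_\R=c_\R$ whenever $A$ has at most one pair of nonreal eigenvalues. So the order $4$ in Theorem \ref{thm:counter} is the smallest at which the real Alam--Bora theorem can fail.

\section{Critical values in the real case}
\label{sec:5}

Over $\C$, a positive singular value of $A-zI$ with orthogonal left and right singular vectors produces a multiple eigenvalue at $z$. The real counterpart uses all the singular values of $T(M)$.

\begin{definition}
\label{def:crit}
A number $\sigma>0$ is a \emph{critical value} of $A$ if there are $M\in\R^{2\times2}$ and nonzero $X,Y\in\R^{n\times2}$ such that
\begin{equation}
\label{eq:sv}
AX-XM=\sigma Y\;,\qquad A^\tp Y-YM^\tp=\sigma X\;,
\end{equation}
and $N=Y^\tp X$ is nilpotent and commutes with $M$.
\end{definition}

Equations \eqref{eq:sv} say that $\sigma$ is a singular value of $T(M)$. When it is simple, its gradient with respect to $M$ is $-N^\tp/\|X\|_F^2$. If $M$ has distinct eigenvalues, the condition on $N$ means $N=0$, which is stationarity in the usual sense. A nonzero $N$ is allowed only for shifts with a real double eigenvalue.

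We first describe the normals to $\mc D_\R$ at nearest points, including its singular points, for a smooth norm. For related uses of normal cones with differentiable norms see \cite{NP26}, where nearest matrices with a multiple eigenvalue are shown to be defective for such norms.

\begin{lemma}
\label{lem:normal}
Let $\nu$ be a norm on $\R^{n\times n}$ that is differentiable away from $0$, and let $B$ minimize $\nu(A-B)$ over $\mc D_\R$. Define $Z$ by $\nu'(A-B)[H]=\tr(ZH)$. Then $Z$ is nilpotent, commutes with $B$, and has rank one or two.
\end{lemma}

\begin{proof}
We have $Z\ne0$, because $\tr(Z(A-B))=\nu(A-B)>0$. Call $H$ \emph{tangent} if $\mc D_\R$ contains a curve $B+tH+o(t)$, $t\downarrow0$. Minimality gives $\tr(ZH)\le0$ for tangent $H$, with equality if $-H$ is tangent too. Similarity transformations show that all commutators $\pm(SB-BS)$ are tangent. Hence $ZB=BZ$.

Let $z$ be a multiple eigenvalue of $B$. Put $\F=\R$ if $z$ is real and $\F=\C$ otherwise. Split $\R^n=\mc W\oplus\mc W'$, where $\mc W$ is the real spectral subspace for $\{z,\bar z\}$ and $\mc W'$ is the complementary one. If $\F=\C$, identify $\mc W$ with the complex generalized eigenspace of $z$ through $v\mapsto\Re v$. Then $\mc W$ is an $\F$-vector space of dimension $m\ge2$, on which $B=zI+L$ with $L$ nilpotent. The matrix $Z$ preserves $\mc W$ and $\mc W'$, and is $\F$-linear on $\mc W$. If $H$ is $\F$-linear on $\mc W$ and zero on $\mc W'$, then $\tr(ZH)$ is a positive multiple of $\Re\tr_\F(ZH)$.

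Let $\mc V\subset\mc W$ be any $L$-invariant subspace of $\F$-dimension two. Every real matrix $H$ vanishing on $\mc V$ is tangent. Taking $H=uv^\tp$ with $v\perp\mc V$ gives
\begin{equation}
\label{eq:range}
\operatorname{range}Z\subset\mc V\;.
\end{equation}
In particular $Z=0$ on $\mc W'$. There are three cases.

(i) $L=0$. All nilpotent and all scalar $\F$-linear maps of $\mc W$ are tangent. They span the space of $\F$-linear maps, so $Z=0$. This case cannot occur.

(ii) $L\ne0$ and $\dim_\F\ker L\ge2$. Choose independent $v_1,v_2,v_3$ with $Lv_2=v_1$ and $Lv_1=Lv_3=0$. Apply \eqref{eq:range} to the span of $v_1,v_2$ and to the span of $v_1,v_3$. The range of $Z$ lies in $\F v_1$, so its real rank is at most two. Also $Zv_1=LZv_2=0$, so $Z^2=0$.

(iii) $L$ is a single Jordan block. Then $Z$ is a polynomial in $L$, and \eqref{eq:range} forces $Z=aL^{m-1}+bL^{m-2}$ with $a,b\in\F$. If $m=2$, then $b=0$ because the scalar maps are tangent. If $m\ge3$ and $\F=\R$, there is nothing more to prove. Let $m\ge3$ and $\F=\C$. In a basis where $L$ is the upper shift, the matrix
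\[
L+m\tau^{m-1}e_me_2^\tp-(m-1)\tau^me_me_1^\tp\;,\qquad\tau\in\C\;,
\]
has characteristic polynomial $\lambda^m-m\tau^{m-1}\lambda+(m-1)\tau^m$, with the multiple root $\tau$. Hence $\zeta e_me_2^\tp$ is tangent for every $\zeta\in\C$. As $\tr_\C(Ze_me_2^\tp)=b$, we get $b=0$, and $Z$ has real rank two.
\end{proof}

\begin{theorem}
\label{thm:real}
Let $A$ be real with simple eigenvalues. Then $w_\R(A)$ is the least critical value of $A$. It is obtained at a shift $M$ with equal diagonal entries and $\|M\|\le2\|A\|$. For any $M,X,Y$ as in Definition {\rm\ref{def:crit}} with $\sigma=w_\R(A)$, the matrix
\begin{equation}
\label{eq:B}
B=A-\sigma\,YX^\dagger\;,
\end{equation}
where $X^\dagger$ is the pseudoinverse, is defective and attains the infimum in \eqref{eq:w}.
\end{theorem}

\begin{proof}
We use twice that a matrix commuting with a nonzero nilpotent matrix has a multiple eigenvalue.

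\emph{Every critical value is at least $w_\R(A)$.} By \eqref{eq:sv},
\[
NM+\sigma Y^\tp Y=Y^\tp AX=MN+\sigma X^\tp X\;,
\]
so $X^\tp X=Y^\tp Y$. There are therefore compact singular value decompositions $X=VDO^\tp$ and $Y=UDO^\tp$ with the same $D\succ0$ and $O$. Then $YX^\dagger=UV^\tp$, and the matrix \eqref{eq:B} satisfies
\[
\|A-B\|=\sigma\;,\qquad BX=XM\;,\qquad Y^\tp B=MY^\tp\;.
\]
Thus $B$ commutes with $Z=XY^\tp=VD^2U^\tp$. This matrix is nonzero, and it is nilpotent because $N$ is. Hence $B\in\mc D_\R$.

\emph{The number $w=w_\R(A)$ is a critical value.} Apply Lemma \ref{lem:normal} to the Schatten $p$-norm $\nu_p$, with $p$ even, to obtain $B_p$ and $Z_p$. The matrix $Z_p$ has norm one in the dual Schatten norm, and $\tr(Z_p(A-B_p))=\nu_p(A-B_p)$. Since $\|\cdot\|\le\nu_p\le n^{1/p}\|\cdot\|$, a subsequence converges as $p\to\infty$ to a pair $B,Z$ with
\[
\|A-B\|=w=\tr(Z(A-B))\;,\qquad ZB=BZ\;.
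\]
The limit $Z$ is nilpotent, has rank $k\in\{1,2\}$, and its singular values sum to one.

Write its compact singular value decomposition as $Z=VD^2U^\tp$. Then $w$ is a convex combination, with positive weights, of the numbers $u_i^\tp(A-B)v_i\le w$. All of them equal $w$, and therefore
\[
(A-B)V=wU\;,\qquad(A-B)^\tp U=wV\;.
\]
Put $X=VD$ and $Y=UD$. Both have full column rank, and $BXY^\tp=XY^\tp B$. So there is a $k\times k$ matrix $M$ with $BX=XM$ and $Y^\tp B=MY^\tp$. These relations give \eqref{eq:sv} with $\sigma=w$. The matrix $N=Y^\tp X$ is nilpotent because $Z$ is, and $NM=Y^\tp BX=MN$.

To bound $M$, note that $DMD^{-1}=V^\tp BV$ and $D^{-1}MD=U^\tp BU$. Hence $M^\tp M$ is similar to $(U^\tp BU)^\tp(V^\tp BV)$, and $\|M\|\le\|B\|$. Since $0\in\mc D_\R$, we have $w\le\|A\|$ and $\|B\|\le2\|A\|$. If $k=1$, append a zero column to $X$ and $Y$ and replace the scalar $M$ by $MI_2$. Finally, Definition \ref{def:crit} is invariant under $(M,X,Y)\mapsto(O^\tp MO,XO,YO)$ for orthogonal $O$, and a suitable rotation makes the diagonal entries of $M$ equal.

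\emph{The matrix \eqref{eq:B} is defective when $\sigma=w$.} We use the notation of the first part. Suppose that $B$ is diagonalizable over $\C$. The real matrices commuting with $B$ then form a product of full matrix algebras over $\R$ and $\C$. In each factor, bring $Z$ to Jordan form and transpose its blocks. This gives a real nilpotent $H$ that commutes with $B$ and satisfies $ZHZ=Z$, that is, $U^\tp HV=D^{-2}$. Since $B+tH$ commutes with $H\ne0$, it lies in $\mc D_\R$. On the other hand, for small $t>0$,
\[
\|A-B-tH\|=\|wUV^\tp-tH\|=w-t\,\mu_1(D^{-2})+o(t)<w\;,
\]
which is a contradiction.
\end{proof}

\begin{remark}
The real problem is thus a critical point problem for singular values in three bounded real parameters, one more than the complex problem. Since $\|UV^\tp\|_F\le\sqrt2$, the real Frobenius distance of \cite{BGMN14} lies between $w_\R(A)$ and $\sqrt2\,w_\R(A)$.
\end{remark}

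\section{Computing the \texorpdfstring{$\delta$}{delta}-distance to defectivity}
\label{sec:6}

We return to complex perturbations. Any pair $(a,b)$ in \eqref{eq:dual} gives a lower bound for $d_\delta(z)$, and any feasible pair $(x,y)$ in \eqref{eq:primal} gives an upper bound. The search over $z$ can be reduced to a finite set whose size does not depend on $\|A\|$ or on the eigenvalue gaps.

\begin{proposition}
\label{prop:grid}
Let $\eps>0$ and $\delta,\eta\in(0,1]$. Let $\Gamma\subset\C$ be a finite set such that every point within $\eps/\delta$ of $\Lambda(A)$ is within $\eta\eps$ of $\Gamma$; a grid of $O(n/(\delta\eta)^2)$ points suffices. With $d=\min_{z\in\Gamma}d_\delta(z)$,
\[
\min(\eps,\,d-\eta\eps)\le w^\delta(A)\le d\;.
\]
\end{proposition}

\begin{proof}
The upper bound is clear. Adding a multiple of $I$ to $E$ leaves the eigenvectors unchanged, so $|d_\delta(z)-d_\delta(z')|\le|z-z'|$. Suppose $w^\delta(A)<\eps$, and let $E,z$ be optimal. It suffices to show that $z$ is within $\eps/\delta$ of $\Lambda(A)$, and we may assume $E\ne0$. For $0\le t<1$, every eigenvalue of $A+tE$ has $s>\delta$. It is therefore simple, and moves with speed $|y^HEx|/|y^Hx|\le\eps/\delta$. Integration over $t$ proves the claim.
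\end{proof}

If $\eps$ is an upper bound for $w^\delta(A)$, for instance one computed by the method of \cite{BGMN14}, the proposition encloses $w^\delta(A)$ in an interval of length $\eta\eps$. As the perturbation \eqref{eq:E} has rank at most two, the Frobenius $\delta$-distance lies between $w^\delta(A)$ and $\sqrt2\,w^\delta(A)$.

\subsection*{Example}
Let $A$ be normal with smallest eigenvalue gap $g$, and let $\eps<g/2$. For $z\in\Lambda^\C_\eps(A)$ we have $P=Q$ and $\sigma_n+\sigma_{n-1}\ge g$. Hence
\[
\theta=\frac{\eps^2-\sigma_n^2}{\sigma_{n-1}^2-\sigma_n^2}\in\big[0,\tfrac12\big)\;.
\]
After rescaling $\alpha$ and $t$, the function in Theorem \ref{thm:concave} is
\[
\Phi=\min\Big(-t\theta+\frac{\alpha}{\alpha+\theta}\;,\ t(1-\theta)-\frac{\alpha}{1-\theta-\alpha}\Big)\;.
\]
Choosing $t$ to equalize the two terms gives $h/(h+\theta(1-\theta))$ with $h=\alpha(1-2\theta-\alpha)$. This is largest at $\alpha=\frac12-\theta$, and $r(\eps,z)=1-2\theta$. The minimum over $z$ lies on the segment between two closest eigenvalues, where $\sigma_{n-1}-\sigma_n=\sqrt{g^2-4\eps^2}$. We obtain
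\[
r(\eps)=\sqrt{1-4\eps^2/g^2}\;,\qquad w^\delta(A)=\frac g2\sqrt{1-\delta^2}\;.
\]

\section{Extension to different structures}
\label{sec:7}

For complex symmetric matrices the structure does not change the $\delta$-distance, and one dual variable suffices.

\begin{proposition}
If $A=A^\tp\in\C^{n\times n}$ and $\delta\in[0,1]$, then the maximum in \eqref{eq:dual} is attained with $a=b$, and $d_\delta(z)$ is attained by a complex symmetric perturbation.
\end{proposition}

\begin{proof}
Here $Q=\bar P$. Let $\varphi\le d_\delta(z)^2$ be the maximum of $\mu_2(H(\delta\gamma,\delta\gamma,\gamma))$ over $\gamma\ge0$. It suffices to find a unit vector $x$ with $x^HPx=\varphi$ and $|x^\tp x|\le\delta$. Indeed, $(x,\bar x)$ is then feasible in \eqref{eq:primal} with value $\varphi$, and \eqref{eq:E} is symmetric because $q=\bar p$.

If $\varphi=\sigma_n^2$, argue as in Step 3 of Theorem \ref{thm:main} with $y=\bar x$. An eigenspace of dimension at least two contains a unit vector with $x^\tp x=0$.

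If $\varphi>\sigma_n^2$, then $\gamma>0$ and $\mu_1<\mu_2$ at a maximizer. Both one-sided directional derivatives are nonpositive, so the form $2\Re y^Hx-\delta(\|x\|^2+\|y\|^2)$ is not definite on the eigenspace for $\varphi$. The form and the eigenspace are invariant under the conjugation $(x,y)\mapsto(\bar y,\bar x)$. Hence the form vanishes at an eigenvector $(x,\bar x)$, which we scale so that $\|x\|=1$. Thus $\Re x^\tp x=\delta$. The eigenvalue equation gives $x^HPx-\delta\gamma+\gamma\,\overline{x^\tp x}=\varphi$, so $x^\tp x=\delta$ and $x^HPx=\varphi$.
\end{proof}

We finally consider sparsity patterns, in the setting of \cite[Section 10]{BGMN14}. The perturbations are complex, vanish outside a set ${\rm P}$ of positions, and are measured in the Frobenius norm. Let $w_{\rm P}(A)$ be the corresponding distance to a multiple eigenvalue, and let $c_{\rm P}(A)$ be the level at which the structured pseudospectrum first has fewer than $n$ components. Both may be infinite. Their ratio is bounded in terms of $n$, in contrast with Theorem \ref{thm:counter}. The proof applies Koebe's one-quarter theorem to a root of a polynomial, an idea used by Smale \cite{Sma81}.

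\begin{theorem}
\label{thm:pattern}
For every $A\in\C^{n\times n}$ with simple eigenvalues and every pattern ${\rm P}$,
\[
c_{\rm P}(A)\le w_{\rm P}(A)\le24\sqrt n\;c_{\rm P}(A)\;.
\]
If $A$ is the cyclic shift and ${\rm P}$ is its own pattern, then $w_{\rm P}(A)=1$ and $c_{\rm P}(A)\le\pi/\sqrt n$.
\end{theorem}

\begin{proof}
Every component of the pseudospectrum contains an eigenvalue of $A$, and two eigenvalue paths meet along any segment from $A$ to $\mc D_\C$. This gives the first inequality.

Fix $0<w<w_{\rm P}(A)$. The eigenvalues of $A+E$ form distinct holomorphic branches $\lambda_j(E)$ on the admissible ball $\|E\|_F<w$. Let $\|E\|_F\le w/2$, and let $H$ be admissible, supported in one row, with $\|H\|_F=1$. Then $\det(A+E+tH-zI)$ is affine in $t$. So a number that is an eigenvalue for two values of $t$ is an eigenvalue for all $t$, and is the constant value of one branch. It follows that $f(t)=\lambda_j(E+tH)$ is constant or injective on $|t|<w/2$, and that it omits $\lambda_k(E)$ for $k\ne j$. Koebe's theorem gives $|f'(0)|\le8|\lambda_j(E)-\lambda_k(E)|/w$. Summing squares over the rows,
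\[
\|\nabla\lambda_j(E)\|_F\le\kappa\,|\lambda_j(E)-\lambda_k(E)|\;,\qquad\kappa=8\sqrt n/w\;.
\]

Let $g=|\lambda_j(0)-\lambda_k(0)|$ and $\eps=w/(24\sqrt n)$. Gronwall's inequality along rays gives $|\lambda_j(E)-\lambda_k(E)|\le g\,{\rm e}^{2\kappa\|E\|_F}$ for $\|E\|_F\le\eps$. A second integration yields
\[
|\lambda_j(E)-\lambda_j(0)|\le\frac g2\,({\rm e}^{2\kappa\eps}-1)=\frac g2\,({\rm e}^{2/3}-1)<\frac g2\;,
\]
and the same holds for $\lambda_k$. So the ranges of the branches on the ball of radius $\eps$ are pairwise disjoint, and $c_{\rm P}(A)\ge\eps$. Letting $w\uparrow w_{\rm P}(A)$ proves the second inequality.

For the cyclic shift, let $e_1,\dots,e_n$ be the free entries of $E$. The characteristic polynomial of $A+E$ is $\lambda^n-\prod_i(1+e_i)$. It has a multiple root exactly when some $e_i=-1$, so $w_{\rm P}(A)=1$. The perturbations $({\rm e}^{\iu\theta}-1)A$ with $|\theta|\le\pi/n$ have Frobenius norm at most $\pi/\sqrt n$, and the resulting eigenvalues cover the unit circle.
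\end{proof}

\begin{thebibliography}{99}

\bibitem{AB05} R.~Alam and S.~Bora, \emph{On sensitivity of eigenvalues and eigendecompositions of matrices}, Linear Algebra Appl. 396 (2005), 273--301.

\bibitem{ABBO11} R.~Alam, S.~Bora, R.~Byers and M.~L.~Overton, \emph{Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components}, Linear Algebra Appl. 435 (2011), 494--513.

\bibitem{BRQ98} B.~Bernhardsson, A.~Rantzer and L.~Qiu, \emph{Real perturbation values and real quadratic forms in a complex vector space}, Linear Algebra Appl. 270 (1998), 131--154.

\bibitem{BLO07} J.~V.~Burke, A.~S.~Lewis and M.~L.~Overton, \emph{Spectral conditioning and pseudospectral growth}, Numer. Math. 107 (2007), 27--37.

\bibitem{BGMN14} P.~Butt\`a, N.~Guglielmi, M.~Manetta and S.~Noschese, \emph{Differential equations for real-structured (and unstructured) defectivity measures}, arXiv:1404.3592 (2014).

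\bibitem{DKW82} C.~Davis, W.~M.~Kahan and H.~F.~Weinberger, \emph{Norm-preserving dilations and their applications to optimal error bounds}, SIAM J. Numer. Anal. 19 (1982), 445--469.

\bibitem{Dem83} J.~W.~Demmel, \emph{A numerical analyst's Jordan canonical form}, PhD thesis, University of California, Berkeley, 1983.

\bibitem{Doy82} J.~C.~Doyle, \emph{Analysis of feedback systems with structured uncertainties}, IEE Proc. D 129 (1982), 242--250.

\bibitem{Gra09} J.-M.~Gracia, \emph{Multiplicities of the structured pseudoeigenvalues}, arXiv:0907.1980 (2009).

\bibitem{KPJ82} W.~Kahan, B.~N.~Parlett and E.~Jiang, \emph{Residual bounds on approximate eigensystems of nonnormal matrices}, SIAM J. Numer. Anal. 19 (1982), 470--484.

\bibitem{LSS26} H.~Lalhriatpuia, T.~Saha and P.~Sharma, \emph{Nearest structured matrix having an eigenvalue with prescribed lower bounds of algebraic and geometric multiplicities}, arXiv:2609.08351 (2026).

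\bibitem{Lip10} R.~A.~Lippert, \emph{Fixing multiple eigenvalues by a minimal perturbation}, Linear Algebra Appl. 432 (2010), 1785--1817.

\bibitem{LE99} R.~A.~Lippert and A.~Edelman, \emph{The computation and sensitivity of double eigenvalues}, in Advances in Computational Mathematics, Dekker, New York, 1999, 353--393.

\bibitem{M99} A.~N.~Malyshev, \emph{A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues}, Numer. Math. 83 (1999), 443--454.

\bibitem{NNP25} V.~Noferini, L.~Nyman and F.~Poloni, \emph{Nearest matrix with multiple eigenvalues by Riemannian optimization}, preprint (2025).

\bibitem{NP26} V.~Noferini and F.~Poloni, \emph{Matrix nearness problems revisited}, arXiv:2610.40313 (2026).

\bibitem{NR16} S.~Noschese and L.~Reichel, \emph{Approximated structured pseudospectra}, arXiv:1611.04415 (2016).

\bibitem{Q95} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J.~Davison, P.~M.~Young and J.~C.~Doyle, \emph{A formula for computation of the real stability radius}, Automatica 31 (1995), 879--890.

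\bibitem{Sma81} S.~Smale, \emph{The fundamental theorem of algebra and complexity theory}, Bull. Amer. Math. Soc. (N.S.) 4 (1981), 1--36.

\bibitem{UKG23} A.~Yu.~Uteshev, E.~A.~Kalinina and M.~V.~Goncharova, \emph{Distance evaluation to the set of defective matrices}, arXiv:2303.07235 (2023).

\end{thebibliography}

\end{document}
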